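# A Two-Thirds Law and PSPACE-Hardness for Gaussian Mixture Diffusion Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Li, Shi and Zhou measure the difficulty of distilling a Gaussian mixture diffusion by a stability exponent $\Lambda_T\asymp\sigma^{-2}$, where $\sigma$ is the component width. They leave lower bounds on the complexity of the flow open. We show that the worst-case complexity of one trajectory is $\Lambda_T^{2/3+o(1)}$. For subexponentially many components, $O(\Lambda_T^{2/3})$ affine segments resolve any trajectory, while on a mixture with only $O(\log\Lambda_T)$ components the posterior odds can reverse $\Lambda_T^{2/3-\eta}$ times. The same exponent governs the time needed to invert the flow: we give an algorithm and a matching lower bound under the Strong Exponential Time Hypothesis. With $\sigma$ written in binary, even estimating the norm of a point's seed within an exponential factor is PSPACE-hard. Consequently, inverse flow maps have networks of size polynomial in the number of components, the dimension and the precision, as scores do, if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.

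**Keywords and phrases:** Probability Flow ODE; Gaussian Mixture Model; Trajectory Distillation; Diffusion Inversion; Lower Bounds.

## 1 Introduction

This paper asks how complicated a diffusion flow can be when its score is simple. Trajectory distillation replaces the probability flow ODE by a few learned maps, and inversion runs the same ODE from a given point back to its seed. Both depend on individual trajectories, which may be much more complicated than the distribution being sampled.

Gao, Li, Shi and Zhou [1] study this question for a Gaussian mixture model (GMM) under Ornstein–Uhlenbeck (OU) noising. Take $K$ components of width $\sigma$ in $\mathbb R^d$, with means of diameter $D$. They approximate the score by ReLU–ReQU networks whose size is polylogarithmic in $1/\sigma$ and in the inverse accuracy. For the flow they obtain a Grönwall factor $e^{\Lambda_T}$, with $\Lambda_T\sim D^2/(8\sigma^2)$, and they propose a time grid that divides $\Lambda_T$ equally. They stress that their comparison of certificates is not a lower bound, and they list lower bounds on flow-map complexity as open.

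Two questions follow. Is $\Lambda_T$ the right measure of the work done along a trajectory? Could a better analysis make the flow as cheap as the score? We find that the right worst-case measure is $\Lambda_T^{2/3}$. Under standard complexity assumptions, the second answer is no.

**Contributions.** The means lie in the unit ball. Our examples have $D\ge1$, so that $\Lambda_T\asymp\sigma^{-2}$.

- We determine how many segments are needed to follow the posterior along a trajectory (Theorem 1). A grid fixed in advance needs $\Theta(\sigma^{-2})$ segments, so the grid of [1] has optimal order among such grids. A grid adapted to the seed needs $\sigma^{-4/3+o(1)}$ in the worst case. These bounds are unconditional.
- We invert the flow in time $\sigma^{-4/3-o(1)}$, up to factors polynomial in the input length. The exponent is optimal under the Strong Exponential Time Hypothesis (Theorem 2).
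- We prove that inversion is PSPACE-complete (Theorem 3). This characterizes when inverse flow maps have small networks. It also gives a conditional lower bound for generators with any number of ReQU layers, which the Lipschitz budget of [1] does not cover (Corollary 1).

Our lower bounds concern worst-case inputs and uniform approximation on balls, the setting of the local Lipschitz comparison in [1, Theorem 2]. They are not $L^p(p_T)$ lower bounds. The hard seeds have ordinary norm, but they are specially chosen.

**Organization.** Section 2 reviews earlier work. Section 3 introduces coordinates and a quantity that is monotone along every trajectory. Section 4 treats time grids, and Section 5 treats computation and networks. The appendices contain the construction and the remaining proofs.

## 2 Related Work

**Stability of mixture flows.** Mikulincer and Shenfeld [2] bound the Lipschitz constant of the heat-flow transport onto a unit-variance mixture by $e^{D^2/8}$ and show that two components attain it. They also bound the inverse map. Error amplification and trapping between two modes are studied in [3, 4]. These are sensitivity phenomena, and in a two-point mixture the posterior odds never reverse. We study how much can happen along a single trajectory.

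**Discretization and inversion.** Gatmiry, Chen and Salim [5] integrate the flow by collocation on windows of length about $\sigma^2$. They use a score oracle and prove a distributional guarantee, whereas our algorithm reads the means and follows one trajectory. Verbii [6] shows that one implicit inversion step is a convex program. Theorem 3 shows that the whole inversion is nevertheless hard. Proposition 2 is a mirror-flow version of the $3/2$-order time regularity known for evolution variational inequalities [7]. The exponent $2/3$ also occurs for ball optimization oracles [8].

**Computation by dynamical systems.** Kawamura [9] proved PSPACE-hardness for general Lipschitz ODEs. We borrow his idea of evaluating a quantified formula in layers with weak feedback. Online gradient descent can also encode PSPACE computations [10]. Liu [11] simulates Turing machines by diffusions whose drift is not required to be a score. Our clock uses repeated folding, as in [12]. The new requirement here is that the vector field be the exact score of an explicit, equally weighted mixture, and that the simulation lose nothing in the exponent of $\sigma$.

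## 3 Theoretical Setup

### 3.1 The GMM–OU flow in signal-to-noise coordinates

A mixture is *admissible* if
$$p_0=\frac1K\sum_{k=1}^K\mathcal N(\mu_k,\sigma^2I_d),\qquad |\mu_k|\le1,\qquad 0<\sigma\le\tfrac12 .$$
Put $m_t=e^{-\beta t}$ and $s_t^2=1-(1-\sigma^2)m_t^2$. The constants $\beta,T>0$ are fixed, with $m_T$ rational. The probability flow is $\dot x=-\beta(x+\nabla\log p_t(x))$. We call $\Phi=\Phi_{0\leftarrow T}$ the *generator* and $\Phi^{-1}$ the *encoder*.

Let $y=x/s_t$ and $\lambda=m_t/s_t$. Since $\dot s_t/s_t=\beta(s_t^{-2}-1)$ and $\dot\lambda=-\beta\lambda/s_t^2$, the flow becomes
$$\frac{dy}{d\lambda}=\bar\mu(y,\lambda):=\sum_k\gamma_k\mu_k,\qquad \gamma=\operatorname{softmax}(b),\qquad b_k=\lambda\langle\mu_k,y\rangle-\frac{\lambda^2}{2}|\mu_k|^2. \tag{1}$$
A *trajectory* is a solution on $[0,1/\sigma]$. Its *seed* is $s_Ty(\lambda_T)$ and its *sample* is $\sigma y(1/\sigma)$.

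The certificate of [1] is $L(t)=\beta\bigl(|1-s_t^{-2}|+m_t^2D^2/(4s_t^4)\bigr)$, and $\Lambda_T=\int_0^TL$. In these coordinates,
$$\int_{t_1}^{t_2}L(t)\,dt=\log\frac{s_{t_2}}{s_{t_1}}+\frac{D^2}{8}\bigl(\lambda_{t_1}^2-\lambda_{t_2}^2\bigr). \tag{2}$$

The following one-sided estimate is standard; compare [2].

**Proposition 1.** *Let $y$ be a trajectory, and let $\xi$ be a Lipschitz path with $|\xi'-\bar\mu(\xi,\lambda)|\le r$ almost everywhere on $[\lambda_-,\lambda_+]$. Then*
$$|\xi(\lambda_-)-y(\lambda_-)|\le|\xi(\lambda_+)-y(\lambda_+)|+r(\lambda_+-\lambda_-).$$
*In particular, the encoder is $1/\sigma$-Lipschitz.*

*Proof.* We have $D_y\bar\mu=\lambda\operatorname{Cov}_\gamma(\mu)\succeq0$. Hence $e=\xi-y$ satisfies $\langle e,e'\rangle\ge-r|e|$, and we integrate. ∎

### 3.2 A monotone quantity

For a probability vector $p$, define
$$U_\lambda(p)=\frac12\Bigl(\sum_kp_k|\mu_k|^2-\Bigl|\sum_kp_k\mu_k\Bigr|^2\Bigr)-\frac1{\lambda^2}\sum_kp_k\log p_k .$$
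Along a trajectory, put $\mathcal U(\lambda)=U_\lambda(\gamma(\lambda))$. This is half the posterior variance plus a scaled posterior entropy, so $0\le\mathcal U(\lambda)\le1+\lambda^{-2}\log K$.

**Proposition 2.** *Along every trajectory, $\mathcal U$ is nonincreasing. If $0<\lambda_-<\lambda_+\le2\lambda_-$, then on $[\lambda_-,\lambda_+]$ the trajectory stays within*
$$2(\lambda_+-\lambda_-)\sqrt{\mathcal U(\lambda_-)-\mathcal U(\lambda_+)}$$
*of its tangent line at $\lambda_+$.*

*Proof.* By (1),
$$b_k'=b_k/\lambda+\lambda\bigl(\langle\mu_k,\bar\mu\rangle-|\mu_k|^2/2\bigr).$$
Thus $b'=-\lambda\nabla U_\lambda(\gamma)$ up to a multiple of $(1,\dots,1)$. It follows that
$$\mathcal U'=-\lambda\operatorname{Var}_\gamma(\nabla U_\lambda)+\partial_\lambda U_\lambda\le0 .$$

Let $p=\gamma(\lambda_+)$ and $\Delta=\mathcal U(\lambda_-)-\mathcal U(\lambda_+)$. The variance term is quadratic and entropy is concave, so
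$$\langle\nabla U_\lambda(\gamma),\gamma-p\rangle\le U_\lambda(\gamma)-U_\lambda(p)-\tfrac12|y'(\lambda)-y'(\lambda_+)|^2 .$$
Moreover $U_\lambda(\gamma)\le\mathcal U(\lambda_-)$ and $U_\lambda(p)\ge\mathcal U(\lambda_+)$. Therefore
$$\frac{d}{d\lambda}\mathrm{KL}(p\,\|\,\gamma)=\langle\gamma-p,b'\rangle\ge\lambda\Bigl(\tfrac12|y'(\lambda)-y'(\lambda_+)|^2-\Delta\Bigr).$$
The integral of the left side over $[\lambda_-,\lambda_+]$ is nonpositive. Since $\lambda_+\le2\lambda_-$, we obtain $\int|y'-y'(\lambda_+)|^2\le4\Delta(\lambda_+-\lambda_-)$. Cauchy–Schwarz completes the proof. ∎

## 4 Resolution of Trajectories by Time Grids

**Definition 1.** A partition of $[0,1/\sigma]$ *resolves* a trajectory $y$ to tolerance $c$ if on each segment some affine path $\tilde y$ satisfies $\lambda|y-\tilde y|\le c$. The default tolerance is $1$. A trajectory has $N$ *reversals* if, for some pair of components, $\log(\gamma_i/\gamma_j)$ is alternately at least $3$ and at most $-3$ at $N+1$ increasing values of $\lambda$.

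Affine paths in (1) are the steps obtained by freezing the posterior mean. A resolving path reproduces every posterior log-odds within $2c$.

Along an affine path, $(b_i-b_j)/\lambda$ is affine. Hence a trajectory with $N$ reversals needs more than $N/2$ segments. If polynomial paths of degree $q\ge1$ are allowed, it still needs more than $N/(q+1)$.

**Theorem 1.**

1. *One partition with $\lceil\sigma^{-2}\rceil$ segments resolves all trajectories of all admissible mixtures. For the means $\pm1\in\mathbb R$, any partition resolving all trajectories with seeds in $[-1,1]$ has $\Omega(\sigma^{-2})$ segments as $\sigma\to0$.*
2. *For $0<c\le1$, every trajectory of an admissible mixture is resolved to tolerance $c$ by a partition with*
$$O\bigl(c^{-1}\sigma^{-4/3}(1+\sigma^2\log K)^{1/3}\bigr)$$
*segments. The implied constant is absolute.*
3. *For each $\eta>0$ and all sufficiently small $\sigma$, there is an admissible mixture with $D\ge1$ and $K,d=O_\eta(\log(1/\sigma))$, and a seed of norm at most $\sqrt d$, whose trajectory has at least $\sigma^{-4/3+\eta}$ reversals.*

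*Proof.* (1) Since $|y'|\le1$, a constant path achieves tolerance $\lambda_+^2-\lambda_-^2$ on $[\lambda_-,\lambda_+]$. Take a grid uniform in $\lambda^2$.

For the means $\pm1$, the equation is $y'=\tanh(\lambda y)$. Let $[\lambda_*-h,\lambda_*+h]$ be the intersection of a segment with $[1/(2\sigma),1/\sigma]$. The trajectory with $y(\lambda_*)=1/\lambda_*$ is positive and increasing, and its seed lies in $[0,1]$. It satisfies
$$y(\lambda_*+h)-2y(\lambda_*)+y(\lambda_*-h)\ge h\tanh1-2\sigma .$$
Resolution bounds the left side by $8\sigma$. Thus $h=O(\sigma)$, which gives the lower bound.

(2) Constant paths handle $[0,1]$ with $O(1/c)$ segments. For $a=1,2,4,\dots$, cut $[a,2a]\cap[0,1/\sigma]$ into $n$ equal pieces. Add at most $n$ cuts so that $\mathcal U$ drops by at most $\mathcal U(a)/n$ on each piece. Proposition 2 gives tolerance $8a^2\sqrt{\mathcal U(a)}\,n^{-3/2}$. Hence $n=O\bigl(c^{-2/3}(a^4+a^2\log K)^{1/3}\bigr)$ suffices. Sum over $a$.

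(3) We outline the argument here and give it in Appendices A and B.1. Run toward high noise, a suitable mixture imitates a circuit of maxima and minima. One component pulls each coordinate down, and other components act as walls that hold it at the maximum of its inputs. Folding the time variable repeatedly produces $N$ oscillations of amplitude about $1/N$. Each gate pushes back on the gates it reads, and controlling this reaction requires scaling the last coordinates by about $N^{-1/2}$. The posterior distinguishes the walls when $\sigma^2\ll N^{-3/2}$. ∎

**Remark 1.** By (2), the stability-balanced grid of [1] with $\lceil8\Lambda_T/D^2\rceil$ segments has $\lambda_+^2-\lambda_-^2\le1$ on every segment. It therefore attains the order in part 1. Parts 2 and 3 give the exact gain in the exponent from adapting to the seed.

## 5 Complexity of Flow Maps and Their Networks

### 5.1 The cost of inversion

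An instance of *inversion* consists of an admissible mixture, a point $x$ with $|x|\le1$, a level $\lambda_1\in[0,1/\sigma]$ and an accuracy $\varepsilon\le1/2$. All data are rational and written in binary. The task is to compute $y(\lambda_1)$ within $\varepsilon$, where $y$ is the trajectory with sample $x$.

The Strong Exponential Time Hypothesis (SETH) [13] implies that, for each $\delta>0$, satisfiability of CNF formulas in $n$ variables cannot be decided in time $2^{(1-\delta)n}$ times a polynomial in the formula length.

**Theorem 2.** *Fix $\eta>0$, and let $\mathrm{poly}$ denote a polynomial in the input length, which may depend on $\eta$.*

1. *Inversion can be solved deterministically in time $\sigma^{-4/3}(\sigma\varepsilon)^{-\eta}\,\mathrm{poly}$.*
2. *Under SETH, it cannot be solved in time $\sigma^{-4/3+\eta}\,\mathrm{poly}$, even for $\varepsilon=\sigma$ and $\lambda_1=1/(4\sigma)$.*

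Part 1 is proved in Appendix C, where Theorem 1 bounds the number of steps of an adaptive stiff solver. Part 2 is proved in Appendix B.2, where each oscillation tests one truth assignment.

**Theorem 3.** *Inversion can be solved in polynomial space. Conversely, let $\mathcal L\in\mathsf{PSPACE}$. For all large $n$, one can construct in polynomial time an admissible mixture depending only on $n$, and for each $\mathbf a\in\{0,1\}^n$ a point $x_{\mathbf a}$ in the unit ball, such that*
$$\mathbf a\notin\mathcal L\ \Longrightarrow\ |\Phi^{-1}(x_{\mathbf a})|\le\sqrt d,\qquad\quad \mathbf a\in\mathcal L\ \Longrightarrow\ |\Phi^{-1}(x_{\mathbf a})|\ge2^n\sqrt d .$$

The proof is in Appendix B.3. Thus it is PSPACE-hard to tell whether a point is generated by a seed of ordinary norm. The score and log-density of the same mixture can be evaluated in polynomial time.

### 5.2 Consequences for network approximation

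Let $\mathcal F^{(r)}(Q,G,S,B)$ be the class from [1] of ReLU–ReQU networks with depth $Q$, width $G$, sparsity $S$, weights bounded by $B$, and at most $r$ ReQU layers. Call a family of networks *succinct* if $r$ is constant and $Q,G,S,\log B$ are polynomial in $K$, $d$ and $\log(1/(\sigma\varepsilon))$. The construction in [1, Appendix C] approximates the score uniformly on the unit ball by succinct networks.

**Corollary 1.**

1. *The encoders of all admissible mixtures have succinct uniform $\varepsilon$-approximations on the unit ball if and only if $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$.*
2. *Suppose that every admissible generator is approximated within $\sigma$, uniformly on the ball of radius $\sqrt d$, by a ReLU–ReQU network with rational weights and description length $\mathrm{poly}(K,d,\log(1/\sigma))$. Any number of ReQU layers and residual blocks is allowed. Then $\mathsf{PSPACE}\subseteq\exists\mathbb R/\mathsf{poly}$.*

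The proof is in Appendix D. The existential theory of the reals lies in the counting hierarchy [14], so the conclusion of part 2 would give $\mathsf{PSPACE}\subseteq\mathsf{CH/poly}$.

**Remark 2.** The encoder is only $1/\sigma$-Lipschitz, which is well within the Lipschitz budget of a succinct network. A comparison of Lipschitz constants therefore cannot detect the obstruction in part 1. The equivalence also shows that an unconditional version would separate $\mathsf{PSPACE}$ from $\mathsf{P/poly}$.

## 6 Conclusion

The stability exponent $\Lambda_T$ counts the segments needed to resolve all trajectories at once. For a single trajectory the count improves to $\Lambda_T^{2/3}$ and no further, already with logarithmically many components. The same power gives the cost of inversion under SETH. It remains open to remove the $\eta$ losses and to determine the best exponent for solvers that see only a score oracle.

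## Appendix A. Simulating Machines by Mixtures

### A.1 Machines

In Appendices A and B, $t\in[0,1]$ denotes machine time. A *machine* is a finite ordered list of variables $\zeta_j(t)$, $j\ge1$. Variable $j$ has a finite set of *terms*
$$\epsilon\zeta_i(t)+\epsilon't+a,\qquad i<j,\quad \epsilon,\epsilon'\in\{-1,0,1\},\quad a\in[-1,1]\text{ dyadic}.$$
If $\epsilon\ne0$, we say that $j$ *reads* $i$. Let $I_j$ be the maximum of the terms, or $-\infty$ if there are none. There are two kinds of variable.

- A *gate* has at least one term and equals $I_j$.
- A *cell* has an initial value $\zeta_j^0\in\{-1,0,1\}$ and a dyadic leak $v_j\in[0,1]$. It equals
$$\mathcal C_j[I_j](t):=\max\Bigl\{\zeta^0_j-v_jt,\ \sup_{0\le s\le t}\bigl(I_j(s)-v_j(t-s)\bigr)\Bigr\}.$$

Minima are available because terms may negate variables. A machine may have one *output cell*, which is not read, has a single term, and has initial value and leak zero.

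Let $h_j\ge1$ be the number of variables on a longest chain of reads ending at $j$, and let $H=\max_jh_j$. Let $P$ be the total number of chains. Let $J$ be the number of terms, plus twice the number of variables, plus $3$.

### A.2 The mixture

**Scales.** Fix rational $\rho,\alpha\in(0,1/16]$, and put $V_j=20^{h_j}$. In decreasing order of $j$, let $q_j\ge1$ be the least power of two such that
$$\sum_{k\text{ reads }j}4V_k\frac{q_k^2}{q_j^2}\le\begin{cases}V_j/8,&j\text{ a gate},\\ \rho/4,&j\text{ a cell}.\end{cases} \tag{3}$$
Set $\kappa_j=\kappa q_j$, where $\kappa$ is the largest power of two with $J\max_jV_j\kappa_j\le\alpha/16$. If $k$ reads $j$, then $\kappa_k\le\kappa_j$. In all cases $\log(1/\kappa)$ is polynomial in $J$ and $\log(1/(\rho\alpha))$.

An unread variable has $q_j=1$. A gate that is read satisfies $V_jq_j^2\le128\sum_{k\text{ reads }j}V_kq_k^2$. Hence, with $C$ denoting absolute constants,
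$$\kappa^{-1}\le C^HJ\sqrt P/\alpha\qquad\text{if no cell is read}. \tag{4}$$

Choose any $\varsigma\in(0,1)$ such that
$$\frac{\kappa\rho}{\varsigma^2}\ge100\log\frac{J}{\kappa\rho\varsigma}, \tag{5}$$
and put $\vartheta=(\kappa\rho\varsigma/J)^{25}$ and $\Gamma=128J$.

**Components.** We first define a system
$$y'=\bar\nu:=\sum_k\gamma_k\nu_k,\qquad \gamma=\operatorname{softmax}(b),\qquad b_k=\lambda\langle\nu_k,y\rangle-\lambda^2c_k,\qquad 0\le\lambda\le1/\varsigma. \tag{6}$$
It has a coordinate $e_j$ for each variable and one further coordinate $e_0$. Let $f_j=V_j$ for gates and $f_j=v_j$ for cells. There are at most $J$ components:

- The *base* has $\nu_*=\sum_jf_j\kappa_je_j$ and $c_*=0$.
- Each term of variable $j$ gives a *wall of $j$*, with
$$\nu=\nu_*-e_j+\epsilon\frac{\kappa_j}{\kappa_i}e_i+\kappa_j(a+\epsilon')e_0,\qquad c=\kappa_j\epsilon'.$$
- Each coordinate $j\ge0$ other than the output gives two *guards*, with $\nu=\nu_*\pm\Gamma e_j$ and $c=8\Gamma$.

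**Realization.** The number $4\Gamma^2+2c_k-|\nu_k|^2$ is positive and dyadic. Its base-four expansion writes it as $|\mathbf h_k|^2$ for a dyadic vector $\mathbf h_k$ whose dimension is linear in its bit length. Pad these vectors to a common dimension. Take the equally weighted mixture with means and width
$$\frac{(\nu_k,\pm\mathbf h_k)}{3\Gamma},\qquad \sigma=\frac{\varsigma}{3\Gamma}.$$
It is admissible, and the two copies of the base are at distance greater than $1$.

By symmetry, the subspace where the added coordinates vanish is invariant. On it, (1) becomes exactly (6) after $\lambda$ is divided by $3\Gamma$. In Appendices A and B, $\lambda$ denotes this rescaled parameter. For large $J$, diffusion time $T$ corresponds to some $\lambda\le1$. We may also increase $d$ by appending zero coordinates.

**The trajectory.** Put $\tau=1-\varsigma\lambda$ and $w=\varsigma y$, and write $w_0=\omega$ and $w_j=\kappa_jz_j$. Dots now denote derivatives in $\tau$, so $\dot w=-\bar\nu$. A wall of $j$ has
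$$b-b_*=\frac{(1-\tau)\kappa_j}{\varsigma^2}\,g,\qquad g=\bigl[\epsilon z_i+\epsilon'(\omega-1+\tau)+a\omega\bigr]-z_j . \tag{7}$$
Let $\hat I_j(\tau)$ be the maximum of the bracketed expressions over the walls of $j$.

Start from $\omega(0)=1$. Set $z_j(0)=\hat I_j(0)+\rho$ for gates, and $z_j(0)=\max\{\zeta_j^0,\hat I_j(0)+\rho\}$ for cells. Then $|z_j(0)|\le2h_j\le V_j$. The sample $x=w(0)/(3\Gamma)$ is rational and lies in the unit ball. The values $\zeta_j^0$ affect $x$ but not the mixture.

### A.3 Tracking

**Lemma 1.** *For $0\le\tau\le3/4$, we have $|\dot\omega|\le\alpha$. Every gate satisfies $|z_j-\hat I_j|\le\rho$, and every cell satisfies $|z_j-\mathcal C_j[\hat I_j]|\le2\rho$. Consequently:*

*(a) The function $t(\tau)=1-(1-\tau)/\omega$ increases from $0$ to a value above $1/2$. Every gate that depends on no cell satisfies $|z_j(\tau)-\omega\,\zeta_j(t(\tau))|\le H\rho$.*

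*(b) If $\alpha=\rho$, every variable satisfies $|z_j(\tau)-\zeta_j(\tau)|\le4H\rho$.*

*Proof.* By (5) and (7), a wall with $g\le-\rho$ has $e^{b-b_*}\le\vartheta$. The same bound holds for every guard while $|w|_\infty\le3/2$, because $8(1-\tau)\ge2$.

Let $\Sigma_j$ be the sum of $e^{b-b_*}$ over the walls of $j$, and put $n_j=\gamma_*\Sigma_j/\kappa_j$. While $|w|_\infty\le3/2$, the equations give
$$\dot z_j=-f_j+n_j+r_j,\qquad |r_j|\le\sum_{k\text{ reads }j}\frac{\kappa_k^2}{\kappa_j^2}\,n_k+\frac{\Gamma\vartheta}{\kappa}. \tag{8}$$
We claim that throughout $[0,3/4]$,
$$|w|_\infty<3/2,\qquad \Sigma_j<4V_j\kappa_j\quad\text{for all }j. \tag{9}$$
Both conditions hold initially. Up to and including a first time of failure, we have $\gamma_*\ge1/2$ and $n_j\le4V_j$. By (3) and (8), $|r_j|\le V_j/4$ for gates and $|r_j|\le\rho/2$ for cells. Thus
$$|\dot z_j|\le\tfrac{17}{4}V_j,\qquad |\dot\omega|\le2\max_j\kappa_j+\Gamma\vartheta\le\alpha .$$
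It follows that $|w_j|\le5V_j\kappa_j$ for $j\ge1$ and $|\omega-1|\le\alpha$. So the first condition cannot fail.

If $j$ reads $i$, then $20\le V_i\le V_j/20$. Hence every bracket in (7) moves at speed at most $V_j/4$. Suppose that $\Sigma_j$ reaches $4V_j\kappa_j$. Then $n_j\ge2V_j$ and $\dot z_j\ge3V_j/4$, so every wall of $j$ has $\dot g\le-1$. Differentiate (7), and apply $\sum x_i\log(1/x_i)\le\Sigma_j\log(J/\Sigma_j)$ to the summands $x_i$ of $\Sigma_j$. This yields
$$\dot\Sigma_j\le\Sigma_j\Bigl(-\frac{\kappa}{4\varsigma^2}+4\log\frac J\kappa\Bigr)<0,$$
which is impossible at a first time of failure. This proves (9).

Since $\Sigma_j<1$, all walls have $g<0$, so $z_j\ge\hat I_j$. Whenever $z_j\ge\hat I_j+\rho$, we have $n_j\le J\vartheta/\kappa\le\rho/2$.

For a gate, this gives $\dot z_j<-V_j/4$ whenever $z_j\ge\hat I_j+\rho$. Hence $z_j-\hat I_j$ never exceeds $\rho$.

For a cell, the bounds $\dot z_j\ge-v_j-\rho/2$ and $z_j\ge\hat I_j$ give $z_j\ge\mathcal C_j[\hat I_j]-\rho$. For the upper bound, let $s\le\tau$ be the last time at which $z_j\le\hat I_j+\rho$. If there is none, take $s=0$, where $z_j=\zeta_j^0$. On $(s,\tau)$ we have $\dot z_j\le-v_j+\rho$. Thus $z_j(\tau)\le\mathcal C_j[\hat I_j](\tau)+2\rho$.

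Both consequences follow by induction on $h_j$, since maxima and the operators $\mathcal C_j$ are $1$-Lipschitz in the supremum norm. For (a), the bracket equals $\epsilon z_i+\omega(\epsilon't(\tau)+a)$. For (b), it differs from $\epsilon z_i+\epsilon'\tau+a$ by at most $2\alpha$. ∎

### A.4 The size of the seed

The output coordinate $y_{\rm out}$ is moved only by its own wall. It is therefore nonnegative, and it increases as $\lambda$ decreases. A superscript $\circ$ denotes deletion of this coordinate, if it is present.

**Lemma 2.** *We have $|y^\circ(1)|\le9\sqrt J$, and $|y(\lambda)|\le|y(1)|+3$ for $\lambda\le1$. If the output term is $-\zeta_o$ for a gate $o$ that has the term $t-\frac12$, then*
$$y_{\rm out}(1)^2\le y_{\rm out}\bigl(1/(4\varsigma)\bigr)^2+\log(1/\varsigma).$$

*Proof.* Put $X=y/\lambda$. In the time $-\log\lambda$, it has velocity $X-\bar\nu$, and initially $|X|\le2$. We have $\sum_k\gamma_kb_k\ge\max_kb_k-\log J$, $c_k\ge-1$ and $X_{\rm out}\bar\nu_{\rm out}\le0$. For $\lambda\ge1$, comparison with the largest guard gives
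$$\langle X^\circ,\bar\nu^\circ\rangle\ge\langle X,\bar\nu\rangle\ge\Gamma(|X^\circ|_\infty-8)-|X^\circ|-\log J-1 .$$
When $|X^\circ|=9\sqrt J$, the right side exceeds $81J=|X^\circ|^2$. So $X^\circ$ cannot leave this ball, which proves the first claim.

At $y=0$, opposite guards have equal weights, so $|\bar\nu(0,\lambda)|\le3$. The second claim follows from Proposition 1, applied to (6) with the zero path.

For the last claim, $X_0=4\omega>2$ at $\tau=3/4$. If $X_0=2$ and $\lambda\ge1$, then $\bar\nu_0\le2\max_j\kappa_j+\Gamma e^{-6\Gamma}<2$. Hence $X_0\ge2$ for $1\le\lambda\le1/(4\varsigma)$.

In this range, let $\beta_o$ be the logit, relative to the base, of the wall of $o$ for the term $t-\frac12$. Then
$$\beta_o=-\lambda y_o+\lambda^2\kappa_o(X_0/2-1)\ge-\lambda y_o .$$
The relative logit of the output wall is therefore
$$-\lambda y_{\rm out}-\frac{\kappa_{\rm out}}{\kappa_o}\lambda y_o\le-\lambda y_{\rm out}+\max\{0,\beta_o\}.$$
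So its posterior weight is at most $e^{-\lambda y_{\rm out}}$. It follows that $-(y_{\rm out}^2)'\le2y_{\rm out}e^{-\lambda y_{\rm out}}\le1/\lambda$. Integrate. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 1(3)

Let $W\ge4$ be a power of two, let $k\ge2$, and put $\ell_r=\frac12(4W)^{-r}$. Define the clock
$$R_0=t,\qquad A_{r,i}=|R_{r-1}-4i\ell_r|,\qquad R_r=\min_{0\le i<W}A_{r,i}\qquad(1\le r\le k).$$
For $\mathbf i\in\{0,\dots,W-1\}^k$, put $t_{\mathbf i}=\sum_r4i_r\ell_r$. We have $\sum_{s>r}4i_s\ell_s<\ell_r$. So these times lie in $[0,1/2)$ in lexicographic order, and induction on $r$ gives
$$R_r(t_{\mathbf i})=A_{r,i_r}(t_{\mathbf i})=\sum_{s>r}4i_s\ell_s<\ell_r. \tag{10}$$

This machine has $H=O(k)$, $J=O(Wk)$ and $P\le J^CW^k$. Take $\alpha=1/16$ and $\rho=\ell_k/(16H)$. By (4), condition (5) holds whenever
$$\sigma^{-2}\ge C^kJ^CW^{3k/2}, \tag{11}$$
where $C$ does not depend on $W$.

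Consider the two walls of $A_{k,1}$. By Lemma 1(a), their values of $g$ differ by $2\omega(R_{k-1}(t(\tau))-4\ell_k)$, up to an error $2H\rho$. When $t(\tau)=t_{\mathbf i}$, the main term is $-8\omega\ell_k$ if $i_k=0$ and $8\omega\ell_k$ if $i_k=2$. By (5) and (7), the log-odds at these times have the same signs and exceed $3$ in absolute value. There are thus at least $W^{k-1}$ reversals.

Fix $W$ large in terms of $\eta$. For small $\sigma$, take the largest $k$ satisfying (11). Then $W^{k-1}\ge\sigma^{-4/3+\eta}$. Both $J$ and the bit lengths of the components are $O_\eta(\log(1/\sigma))$. By Lemma 2 the seed has norm at most $9\sqrt J+3$, which is at most $\sqrt d$ after appending $O(J)$ coordinates. ∎

### B.2 Proof of Theorem 2(2)

Take a CNF formula with nonempty clauses and $n=k\log_2W$ variables. Divide the variables into $k$ equal blocks, and index the assignments to each block by $0,\dots,W-1$.

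Extend the clock with one gate per clause. This gate is the maximum of $2\ell_r-A_{r,i}$ over all pairs $(r,i)$ such that assignment $i$ to block $r$ satisfies the clause. Let $Y$ be the minimum of the clause gates, and add an output cell with term $Y$.

If $\mathbf i$ satisfies the formula, then $Y(t_{\mathbf i})\ge\ell_k$ by (10). Conversely, for each $t$ and $r$, at most one $i$ has $A_{r,i}<2\ell_r$. Hence $Y(t)>0$ yields a consistent satisfying assignment. For an unsatisfiable formula, $Y\le0$ everywhere.

Choose $\alpha$ and $\rho$ as in B.1. By Lemma 1, $z_{\rm out}(3/4)$ is at least $3\ell_k/4$ in the satisfiable case and at most $\ell_k/8$ otherwise. The corresponding gap in $y_{\rm out}$ is at least $\kappa\rho/\varsigma$, which exceeds $2\sigma$ by (5). The time $\tau=3/4$ is the level $1/(4\sigma)$ before rescaling. So inversion to that level with accuracy $\sigma$ decides satisfiability.

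No cell is read, $H=O(k)$ and $P\le J^CW^k$. Thus (11) again suffices, and we may take $\sigma^{-2}\le C^{n/\log_2W}2^{3n/2}\,\mathrm{poly}$. For fixed $W$, the instance has polynomial length. We may assume $\eta<1$. For $W$ large enough, an algorithm with running time $\sigma^{-4/3+\eta}\,\mathrm{poly}$ would decide satisfiability in time $2^{(1-\eta/2)n}\,\mathrm{poly}$, contradicting SETH. ∎

### B.3 Proof of Theorem 3

**Polynomial space.** Apply Euler's method to (1) in the direction of decreasing $\lambda$, with step $h$ and rounding error $h^2$ per step. Its polygon has residual $h\cdot\mathrm{poly}(1/\sigma)$. By Proposition 1, a step with $\log(1/h)$ polynomial in the input length suffices. Only the current point and a counter need be stored.

**The hard problem.** We use the PSPACE-completeness of quantified Boolean formulas [15]. It provides a polynomial $r=r(n)\ge1$ and a polynomial-time constructible circuit $\phi_n$ with the following property. A string $\mathbf a$ lies in $\mathcal L$ exactly when the complete binary NOR tree of height $r$, with leaves $\phi_n(\mathbf a,\mathbf i)$ for $\mathbf i\in\{0,1\}^r$, evaluates to true.

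**Circuits of time.** Store $\mathbf a$ in cells with no terms, zero leak and initial values $\pm1$. Divide $[0,1]$ into $8^r$ equal *slots*, and put $\delta_h=2^{-h-1}8^{-r}$. Define gates
$$\psi_1=t-\tfrac12,\qquad \psi_{i+1}=|\psi_i|-2^{-i-1}\qquad(1\le i<3r).$$
Here $|\psi_i|$ is the distance from $t$ to the odd multiples of $2^{-i}$, and the signs of the $\psi_i$ form a Gray code of the slot.

Replace OR, AND and NOT by maximum, minimum and negation. Any polynomial-size Boolean circuit in $\mathbf a$ and the slot number then becomes a machine signal. Inside each slot, the sign of this signal is the circuit's value. At the midpoint of the slot, its magnitude is at least $\delta_0$.

**Evaluating the tree.** Assign $[0,1]$ to the root. Divide the interval of each internal node into eight equal parts, and assign the first two to its children. A node of height $h$ then has an interval of length $\Delta_h=8^{h-r}$. An internal node *reports* in the first slot of its third part. A leaf reports in its only slot.

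Let $\chi_0$ be the signal for the slots of true leaves. For $h\ge1$, let $\chi_h$ be the signal for the reporting slots of all nodes of height $h$. Define
$$E_0=\min\{\delta_0,\chi_0\},\qquad E_{h+1}=\min\{\delta_{h+1},\ \chi_{h+1},\ \delta_{h+1}-M_h\},$$
where $M_h$ is a cell with term $E_h$, initial value $0$ and leak $\delta_h/(8\Delta_h)$.

Clearly $E_h\le\delta_h$. We claim that $E_h\le0$ outside the reporting slots of true nodes of height $h$, and that $E_h=\delta_h$ at the midpoints of those slots. This holds for $h=0$. For the induction step, consider the reporting slot of a node of height $h+1$.

- If a child is true, its pulse occurred at most $3\Delta_h$ earlier. Then $M_h\ge5\delta_h/8$ throughout the slot, and $E_{h+1}\le0$.
- If neither child is true, all earlier pulses of $E_h$ ended at least $8\Delta_h$ before the slot. Then $M_h\le0$, and $E_{h+1}=\delta_{h+1}$ at the midpoint.

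Outside these slots $\chi_{h+1}\le0$, so the claim follows.

**Reading the answer.** Add the gate $\zeta_o=\max\{\delta_r/2-E_r,\ t-\frac12\}$ and an output cell with term $-\zeta_o$. Take $\alpha=\rho=\delta_r/(32H)$, so that the error in Lemma 1(b) is at most $\delta_r/8$.

If $\mathbf a\in\mathcal L$, the root reports within $[1/4,3/8]$ and the output cell reaches $\delta_r/2$. Then $z_{\rm out}(3/4)\ge\rho$. By monotonicity of $y_{\rm out}$, the seed has norm at least $s_T\kappa\rho/\varsigma$.

If $\mathbf a\notin\mathcal L$, then $\zeta_o\ge\delta_r/2$ everywhere. Hence $z_{\rm out}(0)=0$, and the output wall has $g\le-\rho$ up to $\tau=3/4$. At that time $y_{\rm out}\le\vartheta/\varsigma\le1$. Lemma 2 bounds the norm of the seed by
$$9\sqrt J+\sqrt{1+\log(1/\varsigma)}+3 .$$

Take $\log_2(1/\varsigma)$ to be a sufficiently large polynomial in $n$, and pad $d$ so that the last bound is at most $\sqrt d$. Then (5) holds and $s_T\kappa\rho/\varsigma\ge2^n\sqrt d$. All data are computable in polynomial time, and only the sample depends on $\mathbf a$. ∎

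## Appendix C. Proof of Theorem 2(1)

We return to the coordinates of (1). Assume $\eta<1$. Since $|y'|\le1$, we may assume $\lambda_1\ge\varepsilon/2$ and aim for error $\varepsilon/2$. Put
$$Z=\frac{C_0Kd}{\sigma\varepsilon},\qquad c=\frac{Z^{-\eta/2}}{K},\qquad M=C_1\log Z,$$
with $C_0,C_1$ large in terms of $\eta$, and with $c$ and $M$ rounded to rationals. An error is *negligible* if it can be made smaller than any prescribed fixed power of $1/Z$ by increasing constants that depend only on $\eta$ and that power.

### C.1 Calm intervals

Call $[\lambda_-,\lambda_+]$ *$c$-calm* for a trajectory if $\lambda_+-\lambda_-\le c\lambda_-$ and each function $\max\{\log\gamma_k,-M\}$ has oscillation at most $c$ on it. Subintervals of calm intervals are calm. Along the required trajectory $|b_k'|\le4/\sigma$, so all subintervals of $[\lambda_1,1/\sigma]$ of length at most $Z^{-5}$ are $c$-calm.

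We claim that $[\lambda_1,1/\sigma]$ has a partition into
$$N=\sigma^{-4/3}c^{-2}\,\mathrm{poly}(K,M) \tag{12}$$
$c$-calm intervals. Apply Theorem 1(2) with tolerance $c/16$. On each segment the affine path reproduces every $\log\gamma_k$ within $c/8$, and its log-odds are polynomials of degree at most two in $\lambda$.

Cut wherever a nonconstant one of these polynomials equals $\pm2M$ or a multiple of $c/4$ in $[-2M,2M]$. This makes $O(K^2M/c)$ cuts per segment. On each resulting piece, $\log\sum_je^{b_j-b_k}$, evaluated along the affine path, either stays above $2M$ or has oscillation at most $c/4+Ke^{-2M}$. A further $O(c^{-1}\log Z)$ cuts enforce the length condition. This proves (12).

### C.2 A solver on one calm interval

Suppose that $[\lambda_-,\lambda_+]$ is $2c$-calm for the trajectory $y$ through a given point $y_+$ at $\lambda_+$. Choose an index $*$ with $\gamma_*(\lambda_+)\ge1/(2K)$. Let $\mathcal S$ be a set of other indices that contains all those with $\log\gamma_k(\lambda_+)\ge2-M$ and none with $\log\gamma_k(\lambda_+)<1-M$. The omitted components have negligible weight on the whole interval.

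Let $A$ have rows $\mu_k-\mu_*$ for $k\in\mathcal S$. Let $u(y,\lambda)$ be the vector $(b_k-b_*)_{k\in\mathcal S}$ minus its value at $(y_+,\lambda_+)$. It equals $\lambda Ay$ plus a known polynomial in $\lambda$, and $|u|_\infty\le4c$ along the trajectory. Let $p(u)$ be the weights of $\mathcal S$, normalized over $\mathcal S\cup\{*\}$. Up to a negligible error,
$$y'=\mu_*+A^\top p(u).$$

Put $F=Dp(0)$ and $|v|_F^2=v^\top Fv$. With the convention $v_*=0$,
$$v^\top Dp(u)\,v=\sum_{\{j,k\}\subseteq\mathcal S\cup\{*\}}p_j(u)p_k(u)(v_j-v_k)^2 .$$
This identity has two consequences. First,
$$\frac1{2K}\sum_kp_k(0)v_k^2\le|v|_F^2\le\sum_kp_k(0)v_k^2. \tag{13}$$
Second, the function $R(u,\lambda)=p(u)-(\lambda_+/\lambda)Fu$ satisfies $-c'F\preceq D_uR\preceq c'F$ on the cube $|u|_\infty\le4c$, where $c'=O(c)$.

Starting from $u^0=0$, solve
$$(y^{i+1})'=\mu_*+A^\top\Bigl[\frac{\lambda_+}{\lambda}F\,u(y^{i+1},\lambda)+R(u^i,\lambda)\Bigr],\qquad y^{i+1}(\lambda_+)=y_+ .$$
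Let $u^{i+1}$ be $u(y^{i+1},\lambda)$ clipped coordinatewise to the cube. Each equation is linear, with constant matrix $\lambda_+A^\top FA\succeq0$. It is nonexpansive as $\lambda$ decreases, so negligible forcing has negligible effect.

Apart from such forcing, $e=y^{i+1}-y$ satisfies
$$e'=A^\top\bigl(\lambda_+FAe+R(u^i,\lambda)-R(u,\lambda)\bigr).$$
Taking the inner product with $e$ and integrating gives
$$\tfrac12|e(\lambda)|^2+\lambda_+\int_\lambda^{\lambda_+}|Ae|_F^2\le c'\int_\lambda^{\lambda_+}|Ae|_F\,|u^i-u|_F . \tag{14}$$
Write $\|\cdot\|$ for the $L^2$ norm of $|\cdot|_F$ over the interval. Then $\lambda_+\|Ae\|\le c'\|u^i-u\|$. By (13), clipping costs a factor of at most $\sqrt{2K}$. Hence
$$\|u^{i+1}-u\|\le Z^{-\eta/4}\|u^i-u\|+\text{negligible}.$$
After a constant number of iterations, (14) shows that the iterate $\tilde y$ has negligible uniform error.

Each iteration can be carried out on piecewise polynomials with negligible additional error:

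- Replace $p$ by a Taylor polynomial $\hat p$ of constant degree. This is valid because $p$ is holomorphic and bounded on the polydisc $|u|_\infty\le1/2$. Expand $1/\lambda$ about $\lambda_+$ in the same way.
- Diagonalize the constant matrix approximately. In the variation-of-constants formula, replace each kernel $e^{-\nu s}$ by its Taylor polynomial of degree $O(M)$ for $\nu s\le M$, and by zero afterwards.
- Perform the clipping by real root isolation.

One iteration increases degrees, piece counts and bit lengths polynomially. The number of iterations is constant, so the running time is polynomial, whether or not the interval is calm.

Finally, set $\xi(\lambda)=y_+-\int_\lambda^{\lambda_+}\bigl(\mu_*+A^\top\hat p(u(\tilde y,\cdot))\bigr)$. *Accept* the interval if the following hold along $\xi$:
$$|u|_\infty\le5c,\qquad b_k-b_*\le-M/2\ \text{ for omitted }k,\qquad |\xi'-\mu_*-A^\top\hat p(u)|\le Z^{-6}.$$
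These are univariate piecewise polynomial inequalities, so they can be checked in polynomial time. They hold when the interval is $2c$-calm. On any interval, they imply $|\xi'-\bar\mu(\xi,\lambda)|\le2Z^{-6}$.

### C.3 Completion of the proof

Run the solver on $[\lambda_1,1/\sigma]$. If an interval is rejected, bisect it and process the upper half, then the lower half. Round each accepted endpoint to accuracy $Z^{-13}$.

By Proposition 1, the accumulated error stays below $3Z^{-5}$. The trajectory through the current numerical point therefore has log-weights within $c/2$ of the true ones. So every interval that is $c$-calm for the true trajectory is accepted. In particular, there are $O(\log Z)$ levels of bisection and at most $Z^7$ accepted intervals, which justifies the rounding accuracy.

A rejected interval must contain a cut of the partition (12) in its interior. Each level thus has at most $N$ rejections. The total time is $N\,\mathrm{poly}=\sigma^{-4/3}(\sigma\varepsilon)^{-\eta}\,\mathrm{poly}$. ∎

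## Appendix D. Proof of Corollary 1

(1) The passage between networks and circuits follows [16], and the use of shifted medians follows [17].

In a succinct network, all hidden values and their derivatives with respect to the weights and the input are at most $2^{\mathrm{poly}}$ on the unit ball. This holds because only a constant number of layers square their input. The weights can therefore be rounded to polynomially many bits. Given as advice, such a network for the mixture of Theorem 3, with $\varepsilon=1/2$, decides $\mathcal L$ in polynomial time.

Conversely, suppose $\mathsf{PSPACE}\subseteq\mathsf{P/poly}$. By Proposition 1, rounding the mixture parameters, and rounding the input to a dyadic grid of mesh $h=2^{-\mathrm{poly}}$, changes the encoder by less than $\varepsilon/(2\sqrt d)$. The polynomial-space algorithm, which works on the ball of radius $2$ as well, gives a polynomial-size Boolean circuit for the rounded encoder to the same accuracy. ReLU units simulate this circuit exactly.

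A ReLU network of polynomial size, with weights at most $2^{\mathrm{poly}}$, extracts the required binary digits of its input exactly unless some coordinate lies within $h/(10d)$ of the grid. Apply the resulting network to the $2d+1$ points
$$x+\frac{ih}{2d+1}(1,\dots,1),\qquad 0\le i\le2d .$$
Each coordinate spoils at most one of them, so a majority of the outputs are accurate. Their coordinatewise median, computed by a ReLU sorting network, is within $\varepsilon$ of $\Phi^{-1}(x)$.

(2) Let $\Psi$ approximate the generator of the mixture in Theorem 3. Consider the statement
$$\exists z\in\mathbb R^d:\qquad |z|^2\le d,\qquad |\Psi(z)-x_{\mathbf a}|^2\le\sigma^2 .$$
With one variable per neuron, this is an existential sentence over the reals of polynomial length. If $\mathbf a\notin\mathcal L$, then $z=\Phi^{-1}(x_{\mathbf a})$ is a witness.

Conversely, any witness has $|\Phi(z)-x_{\mathbf a}|\le2\sigma$. Proposition 1 then gives $|\Phi^{-1}(x_{\mathbf a})|\le\sqrt d+2$, so $\mathbf a\notin\mathcal L$. Since $\mathsf{PSPACE}$ is closed under complement, the claim follows. ∎
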